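# Can ERM Beat the Oracle in Feature Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider regression with square loss over a union of $d$-dimensional linear classes, one for each feature map in a collection. The usual benchmark for empirical risk minimization (ERM) is an oracle that is handed an optimal feature map. We ask whether ERM can do better than every such oracle, and we determine by how much. With $m$ optimal predictors and any $d\ge2$, the infimum of the ratio of their asymptotic expected excess risks is exactly
$$\kappa_m=1-\frac{m}{2\pi}\sin\frac{2\pi}{m}.$$
A gain is therefore possible if and only if $m\ge3$, and regular polygons are extremal. The lower bound covers infinite collections of finite-dimensional span, with no margin condition. When the noise is spread over many directions, the gain is governed by Shannon's distortion-rate function at rate $\log m$. For Gaussian data this gives the factor $m^{-2/d}$, which is attained in high dimension. Under Gaussian noise, we prove a version of this bound for every target at finite sample sizes. As an application, we show that best subset selection can beat the oracle with independent Gaussian covariates.

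## 1 Introduction

A model that learns its features is usually compared with an oracle that is told the best features in advance, and the difference is read as the price of feature learning. El Hanchi, Maddison and Erdogdu [EME24] showed that this price is asymptotically small when the collection of feature maps is not too large and the optimal map is unique. When several maps are optimal, their bounds compare ERM with the best and the worst oracle *in hindsight*. This leaves the sign of the price undetermined. Can ERM have a smaller expected excess risk than every oracle, and if so, by how much?

A picture suggests that it can. Place the target at the center of a regular polygon, and let the candidate classes be the lines extending its sides. Sampling noise displaces the target by a small vector, and each oracle pays for the component of that vector along its own line. ERM selects the line toward which the vector points. Most of the noise is then spent on choosing among equally good predictors, which costs nothing.

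We show that this picture can be realized in regression and that no other arrangement does better. We also show that the mechanism obeys the same law as lossy compression: $m$ optimal predictors can absorb at most as much noise as a code of rate $\log m$.

**Formal setup.** We use the setting of [EME24]. Each feature map $\phi_t:\mathcal X\to\mathbb R^d$, $t\in\mathcal T$, induces the class $V_t=\{\langle w,\phi_t\rangle: w\in\mathbb R^d\}$, and $\mathcal F=\bigcup_tV_t$. The risk is $R(f)=\frac12\mathrm E(f(X)-Y)^2$, and $R_n$ is its empirical version on $n$ i.i.d. samples. The excess risk is $\mathcal E(f)=R(f)-R_*$, where $R_*=\inf_{\mathcal F}R$.

We write $\hat f_n$ for any measurable minimizer of $R_n$ over $\mathcal F$, chosen arbitrarily in $\mathcal F$ if there is none. Let $\hat f_{n,t}$ and $f_t$ minimize $R_n$ and $R$ over $V_t$, and let $\mathcal T_*=\{t:\mathcal E(f_t)=0\}$. The *oracles* are the estimators $\hat f_{n,t}$ with $t\in\mathcal T_*$. Throughout, $m$ is the number of distinct predictors among $(f_t)_{t\in\mathcal T_*}$.

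**Related work.** The closest result is the lower bound of [EME24], recalled in Section 2. The fluctuations of the empirical risks of tied models go back to Vuong [Vuo89]. Estimation after model selection is studied in [HC03, LP08], and the degrees of freedom spent on model search in [HS14, Tib15]. Al-Ghattas [AG26] showed that enlarging a convex constraint set can reduce the risk of least squares when the noise is large. Our effect persists as $n\to\infty$. Information-theoretic bounds on selection bias [RZ20] apply to every selection rule, and allow a saving of order $\sqrt{d\log m}$ out of $d$ degrees of freedom. We show that ERM saves at most $2\log m$.

On the geometric side, lunes maximize volume among spherical convex sets of given inradius [BS10, AK12]. Our Lemma 1 shows that they are also extremal for the tails of a Gaussian linear form. Kunisky [Kun26] conjectured that evenly spaced lines in a plane minimize the moments of the smallest of several correlated absolute Gaussians. That problem concerns selection in hindsight, and our arguments are independent of it.

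**Challenges.** ERM compares quadratic functions of the noise, so the region on which it selects a given feature map need not be convex. We show that its excess risk dominates that of a linear selection rule, whose regions are convex. We then need sharp bounds on how far conditioning on such a region can shrink a Gaussian vector. For infinite collections, we assume nothing that guarantees a limit law or even a $1/n$ rate. We handle them by a telescoping argument across sample sizes.

**Organization.** Section 2 recalls what is known. Section 3 states our results, Section 4 treats best subset selection, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Background

We assume that each $\mathrm E[\phi_t(X)\phi_t(X)^T]$ is invertible. Whitening does not change $V_t$, so we take this matrix to be the identity, and write $\Sigma_n(t)$ for its empirical version. Define
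$$\Gamma(t)=\mathrm E\big[(Y-f_t(X))^2\phi_t(X)\phi_t(X)^T\big],\qquad \mathcal O(t)=\tfrac12\operatorname{tr}\Gamma(t),\qquad \mathcal O_*=\inf_{t\in\mathcal T_*}\mathcal O(t).$$
Let $(Z_t)$ be centered jointly Gaussian vectors with the joint covariance of the vectors $(Y-f_t(X))\phi_t(X)$. For $t\in\mathcal T_*$, it is classical that $n\mathcal E(\hat f_{n,t})$ converges in distribution to $\frac12\|Z_t\|^2$, whose mean is $\mathcal O(t)$. Thus $\mathcal O_*$ measures the best oracle.

**Theorem 1** ([EME24, Corollary 1]). *Suppose that $\mathcal T$ is finite, $\mathrm EY^2<\infty$, and every $\Gamma(t)$ is finite. Then the asymptotic quantiles of $n\mathcal E(\hat f_n)$ lie between those of $\frac12\min_{t\in\mathcal T_*}\|Z_t\|^2$ and those of $\frac12\max_{t\in\mathcal T_*}\|Z_t\|^2$.*

Every oracle also lies between these bounds, so they cannot answer our question. They can also be far apart. For $m$ independent standard Gaussian vectors with $2\le m\le e^d$, their means differ by order $\sqrt{d\log m}$.

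The distortion-rate function of a Gaussian vector with covariance eigenvalues $\lambda=(\lambda_1,\dots,\lambda_d)$ is [CT06, Chapter 10]
$$D_\lambda(r)=\min\Big\{\sum_i\lambda_i\rho_i:\ \rho\in(0,1]^d,\ \prod_i\rho_i\ge e^{-2r}\Big\}.$$
It equals $de^{-2r/d}$ when all $\lambda_i=1$.

We write $\gamma$ for the standard Gaussian measure in any dimension, $\Phi$ for the normal distribution function, and $H(p)$ for Shannon entropy. We use two published inequalities.

- **Ehrhard** [Ehr83]. For convex sets $A,B$ with measures in $(0,1)$ and $\theta\in[0,1]$,
$$\Phi^{-1}\big(\gamma(\theta A+(1-\theta)B)\big)\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$
- **Brascamp–Lieb** [BL76]. A standard Gaussian vector conditioned on a convex set of positive measure has variance at most one in every unit direction.

## 3 Main Results

### 3.1 Asymptotic results

**Assumption 1.** $\mathrm EY^4<\infty$, and $\phi_t=A_t\phi$ for matrices $A_t$ and a single map $\phi:\mathcal X\to\mathbb R^{d_0}$ with finite fourth moments and invertible second moment matrix. The set $\mathcal F$, viewed as a subset of $\mathbb R^{d_0}$, is closed, and $m<\infty$.

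For finite $\mathcal T$, this only asks for fourth moments. For infinite $\mathcal T$, nearly optimal feature maps may accumulate in an arbitrary way. In particular, we do not need the condition of [EME24] on the normalized loss differences. None of our bounds depends on $d_0$.

Let $\lambda_i$ be the infimum over $t\in\mathcal T_*$ of the $i$-th largest eigenvalue of $\Gamma(t)$. Let $Q_k$ be the quantile function of the $\mathrm{Beta}(k/2,1/2)$ distribution.

**Theorem 2.** *Under Assumption 1,*
$$\limsup_{n\to\infty}\ n\,\mathrm E[\mathcal E(\hat f_n)]\ \ge\ \max\Big\{\kappa_m\,\mathcal O_*,\ \tfrac12D_\lambda(\log m)\Big\}.\tag{1}$$
*If $\mathcal T$ is finite, (1) holds with $\liminf$. If in addition $m\ge2$, then for all $k\le d$ and $x\ge0$,*
$$\liminf_{n\to\infty}\ \mathrm P\big(n\mathcal E(\hat f_n)>x\big)\ \ge\ \mathrm P\Big(\frac{\lambda_k}{2}\,\chi^2_{k+1}\,Q_k\Big(\frac{2U}{m}\Big)>x\Big),\tag{2}$$
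*where $U$ is uniform on $[0,1]$ and independent of the chi-squared variable.*

The constants satisfy
$$\kappa_1=\kappa_2=1,\qquad\kappa_3\approx0.587,\qquad\kappa_4\approx0.363,\qquad\kappa_m\sim\frac{2\pi^2}{3m^2}.$$
To read (2), note that $\chi^2_{k+1}Q_k(U)$ has the law $\chi^2_k$. At best, ERM confines the Beta factor to the lowest $2/m$ fraction of its distribution.

The next theorem shows that gains of the size permitted by (1) occur. In its examples all feature maps are optimal and give distinct predictors. Least squares weights are taken with minimal norm, and the limit $\mathcal R=\lim_nn\,\mathrm E[\mathcal E(\hat f_n)]$ exists.

**Theorem 3.** *Let $d\ge2$, $m\ge1$ and $\delta>0$.*

1. *There are a finitely supported distribution and $m$ feature maps with $\mathcal O_*>0$ and $\mathcal R\le(\kappa_m+\delta)\mathcal O_*$.*
2. *Let $\mu_1\ge\dots\ge\mu_d=0$. There are a finitely supported distribution and at most $m$ feature maps such that every $\Gamma(t)$ has spectrum within $\delta$ of $\mu$, and $\mathcal R\le10\cdot\frac12D_\mu(\log m)+\delta$.*
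3. *Fix $r>0$ and take $m=\lfloor e^{rd}\rfloor$. There are problems with centered jointly Gaussian features and output for which $\mathcal R/\mathcal O_*\to e^{-2r}$ as $d\to\infty$.*

For centered jointly Gaussian data, $\Gamma(t)=2R_*I$ for all $t\in\mathcal T_*$, so (1) gives $\mathcal R/\mathcal O_*\ge m^{-2/d}$. The third item matches this bound.

Theorem 2 rests on two Gaussian inequalities. In both, $\xi\sim\mathcal N(0,I_N)$.

**Lemma 1.** *Let $K$ be a convex cone contained in a half-space whose boundary passes through the origin, and let $p=\gamma(K)$. For every orthogonal projection $P$ of rank $k$ and every $x\ge0$,*
$$\mathrm P\big(\|P\xi\|^2>x,\ \xi\in K\big)\ \ge\ \Lambda_x(p):=\int_0^p\mathrm P\big(\chi^2_{k+1}Q_k(2u)>x\big)\,du.\tag{3}$$
*In particular, for every vector $v$,*
$$\mathrm E\big[\langle v,\xi\rangle^2\,\mathbf 1_K(\xi)\big]\ \ge\ \|v\|^2\Big(p-\frac{\sin2\pi p}{2\pi}\Big).\tag{4}$$

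Equality holds in (3) for the circular cones $\{\|P\xi\|\le\langle u,\xi\rangle\}$ with $Pu=0$.

**Lemma 2.** *Let $K_1,\dots,K_m$ be convex sets that partition $\mathbb R^N$ up to a null set, and let $p_j=\gamma(K_j)$. Let $c_j\in\mathbb R^d$, and let $B_j$ be $d\times N$ matrices such that the $i$-th largest eigenvalue of $B_jB_j^T$ is at least $\lambda_i\ge0$. Then*
$$\sum_j\mathrm E\big[\|B_j\xi+c_j\|^2\,\mathbf 1_{K_j}(\xi)\big]\ \ge\ D_\lambda(H(p)).$$

When the $B_j$ are all equal, this is Shannon's converse for source coding, and convexity is unnecessary. Convexity is what allows each cell to be judged in its own directions. The same argument also locates ERM from above.

**Corollary 1.** *Under Assumption 1, suppose that $\mathcal T$ is finite and that no two of the losses $(Y-f_t(X))^2$, $t\in\mathcal T_*$, agree almost surely. Let $\lambda_*=\max_{t\in\mathcal T_*}\lambda_{\max}(\Gamma(t))$. Then the mean of the limit law of $n\mathcal E(\hat f_n)$ is within $\lambda_*\log m$ of a weighted average of $(\mathcal O(t))_{t\in\mathcal T_*}$.*

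The term of order $\sqrt{d\log m}$ left by Theorem 1 thus disappears on both sides.

### 3.2 Non-asymptotic result

At a fixed sample size, nearly optimal feature maps should count as ties. The next result makes this precise, with no assumption of exact ties or correct specification.

**Theorem 4.** *Let $\mathcal T$ be finite and $Y=f^\circ(X)+\sigma\varepsilon$. Here $f^\circ$ is any square integrable function, $\sigma>0$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. Set*
$$L_n=\max_{t\in\mathcal T}\lambda_{\max}(\Sigma_n(t)),\qquad M_n=\sum_{t\in\mathcal T}\exp\Big(-\frac{nL_n\,\mathcal E(f_t)}{\sigma^2}\Big).$$
*Whenever all the $\Sigma_n(t)$ are invertible,*
$$\mathrm E\big[\mathcal E(\hat f_n)\mid X_1,\dots,X_n\big]\ \ge\ \frac{\sigma^2d}{2nL_n}\,M_n^{-2/d}.$$

The quantity $\sigma^2d/(2n)$ is the leading contribution of the noise to an oracle's excess risk, and $L_n\to1$. The sum $M_n$ is a soft count of the feature maps whose suboptimality is of order $\sigma^2/n$. ERM can therefore cancel a fixed fraction of the noise only if this count is exponential in $d$. The examples in Theorem 3(3) match the bound as first $n$ and then $d$ grow.

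In [EME24], the sublevel sets of $t\mapsto\mathcal E(f_t)$ control how much ERM can lose to the oracle. Theorem 4 shows that they also control how much it can gain.

## 4 Case study: Best subset selection

The gain does not require specially designed features. Let $X\sim\mathcal N(0,I_{d_0})$ and
$$Y=\beta\sum_{j=1}^{d_0}X^j+\varepsilon,$$
with $\beta>0$ and independent standard Gaussian noise. Best subset selection with budget $1\le d<d_0$ is ERM over the feature maps that keep $d$ coordinates. All of these maps are optimal, and all oracles have the same risk. Let $g_{(1)}\ge\dots\ge g_{(d_0)}$ be the order statistics of $d_0$ independent standard Gaussians.

**Proposition 1.** *The ratio $\varrho(\beta)=\lim_n\mathrm E[\mathcal E(\hat f_n)]/\mathrm E[\mathcal E(\hat f_{n,t})]$ exists, and*
$$\lim_{\beta\to0}\varrho(\beta)=\frac1d\sum_{j\le d}\mathrm E\,g_{(j)}^2.$$
*This limit is less than one if and only if $d>d_0/2$. If $d=d_0-1\ge2$, then for every $\beta>0$,*
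$$\varrho(\beta)=1-\frac{\mathrm E\,g_{(1)}^2-1}{d\,(1+\beta^2)(1+\beta^2/2)}<1.$$

For example, suppose that two of three equally useful covariates are to be kept. For large $n$, letting the data choose the pair is strictly better than fixing any pair in advance. With weak signals the saving is about 14%.

## 5 Conclusion

The price of feature learning can be negative. A lasting gain in expected excess risk requires at least three optimal predictors. Its largest size is set by a regular polygon, and its dependence on the noise spectrum by the distortion-rate function.

The gain is a local phenomenon. It comes from ties or near ties, and it does not mean that ERM dominates the oracle across distributions. Our results also have limits. For infinite collections we assume a finite-dimensional span and bound only the limit superior. We have not determined the best constant for $d=1$, and we have not optimized the factor 10 in Theorem 3(2).

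## A Proof of Lemma 1

**Dilations.** Let $C$ be convex with $0<\gamma(C)<1$, and put $\psi(s)=\Phi^{-1}(\gamma(sC))$. We claim that $\psi(s)/s$ is nondecreasing on $(0,\infty)$. Monotonicity of this kind goes back to [ST74]. We give the argument because $C$ need not contain the origin.

Let $r=\inf_{\|u\|=1}\sup_{y\in C}\langle u,y\rangle$, which is finite. Comparison with half-spaces gives $\psi(s)/s\le r$.

- If $r>0$, the closure of $C$ contains the centered ball of radius $r$. Hence $1-\gamma(sC)\le e^{-(1+o(1))r^2s^2/2}$ as $s\to\infty$.
- If $r\le0$, then $C$ is at distance $|r|$ from the origin. For each $\eta>0$ it meets the centered ball of radius $|r|+\eta$ in positive volume. Hence $\gamma(sC)\ge c_\eta e^{-(|r|+\eta)^2s^2/2}$ for $s\ge1$.

In both cases $\psi(s)/s\to r$ as $s\to\infty$. By Ehrhard's inequality $\psi$ is concave, and hence so is $v\mapsto v\psi(1/v)$. A concave function on $(0,\infty)$ that is bounded above by its limit at zero is nonincreasing. This proves the claim.

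**Comparison along a ray.** Adding a dummy coordinate if necessary, write $\xi=(Z,\xi')$, where $Z\in\mathbb R^k$ represents $P\xi$. Write $Z=\rho\omega$, with $\rho=\|Z\|$ independent of the uniform direction $\omega$. Define
$$C_\omega=\{y:(\omega,y)\in K\},\qquad a(\omega)=\mathrm E_\rho\,\gamma(\rho C_\omega).$$
The section of $K$ at $s\omega$ is $sC_\omega$, so $\mathrm E\,a(\omega)=p$.

Fix $\omega$, and choose $c\in[-\infty,\infty]$ with $\mathrm E\,\Phi(c\rho)=a(\omega)$. If $\gamma(C_\omega)\in\{0,1\}$, the function $s\mapsto\gamma(sC_\omega)-\Phi(cs)$ vanishes. Otherwise, by the claim, it changes sign at most once, from negative to positive. Its mean under the law of $\rho$ is zero. Therefore
$$\mathrm E_\rho\big[\gamma(\rho C_\omega)\mathbf 1\{\rho^2>x\}\big]\ \ge\ \mathrm P(g\le c\rho,\ \rho^2>x),\tag{5}$$
where $g$ is an independent standard Gaussian.

Write $(g,\rho)=\sqrt\chi\,(-\cos\vartheta,\sin\vartheta)$ with $\vartheta\in[0,\pi]$. Then $\chi\sim\chi^2_{k+1}$ is independent of $\vartheta$, the law of $\vartheta$ is symmetric about $\pi/2$, and $\sin^2\vartheta\sim\mathrm{Beta}(k/2,1/2)$. Let $\vartheta(u)$ be the quantile function of $\vartheta$. The event $\{g\le c\rho\}$ is $\{\vartheta\le\vartheta(a(\omega))\}$ up to a null set. So the right side of (5) equals $\Lambda(a(\omega))$, where
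$$\Lambda(a)=\int_0^a\tau(u)\,du,\qquad\tau(u)=\mathrm P\big(\chi\sin^2\vartheta(u)>x\big).$$
The function $\tau$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. On that interval $\sin^2\vartheta(u)=Q_k(2u)$, so there $\Lambda$ equals $\Lambda_x$ and is convex.

**Averaging over rays.** Since $K$ lies in a half-space, $a(\omega)+a(-\omega)\le1$ for almost every $\omega$. Put $\bar a=(a(\omega)+a(-\omega))/2\le1/2$ and $b=|a(\omega)-\bar a|$. Then
$$\Lambda(a(\omega))+\Lambda(a(-\omega))-2\Lambda(\bar a)=\int_0^b\big[\tau(\bar a+u)-\tau(\bar a-u)\big]\,du\ \ge\ 0,$$
because $\bar a+u$ is at least as close to $1/2$ as $\bar a-u$. Averaging (5) over $\omega$ and applying Jensen's inequality on $[0,1/2]$ gives (3).

Finally, $Q_1(2u)=\sin^2\pi u$. Integrating (3) over $x$ with $k=1$ gives the lower bound $\int_0^p2\sin^2(\pi u)\,du$, which is (4). ∎

## B Proof of Lemma 2

We may assume that $N\ge d$ and that all $p_j>0$. Let $v_{j1},\dots,v_{jN}$ be an orthonormal eigenbasis of $B_j^TB_j$, ordered by decreasing eigenvalue. Put
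$$\rho_{ji}=\operatorname{Var}\big(\langle v_{ji},\xi\rangle\mid\xi\in K_j\big).$$
By the Brascamp–Lieb inequality, $0<\rho_{ji}\le1$.

Let $h$ denote differential entropy. Since the $K_j$ form a partition,
$$\sum_jp_j\,h(\xi\mid\xi\in K_j)=h(\xi)-H(p).$$
Entropy is subadditive over coordinates, and Gaussians maximize it for a given variance. Thus $h(\xi\mid\xi\in K_j)\le h(\xi)+\frac12\sum_{i\le N}\log\rho_{ji}$. The terms with $i>d$ are nonpositive, so we may drop them to obtain
$$\sum_jp_j\sum_{i\le d}\log(1/\rho_{ji})\le2H(p).\tag{6}$$
The numbers $\bar\rho_i=\prod_j\rho_{ji}^{p_j}$ are therefore feasible in the definition of $D_\lambda(H(p))$. A second moment is at least a variance, so the sum in the lemma is at least
$$\sum_jp_j\sum_{i\le d}\lambda_i\rho_{ji}\ \ge\ \sum_{i\le d}\lambda_i\bar\rho_i\ \ge\ D_\lambda(H(p)),$$
by the inequality of arithmetic and geometric means. ∎

## C Main Lemma

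We work under Assumption 1. Let $S=S(X,Y)\in\mathbb R^N$ list an orthonormal basis of the span in $L^2$ of the centered entries of $Y\phi(X)$ and $\phi(X)\phi(X)^T$. If this span is trivial, then $R_n-R$ is constant, every $\Gamma(t)$ vanishes, and there is nothing to prove. Define
$$\xi_n=n^{-1/2}\sum_iS(X_i,Y_i),\qquad\Psi(f)=\mathrm E\big[(Yf-f^2/2)S\big],\qquad B_t=\mathrm E\big[(Y-f_t)\phi_tS^T\big].$$
Then $\xi_n$ converges in distribution to $\xi\sim\mathcal N(0,I_N)$, and $B_tB_t^T=\Gamma(t)$. Almost surely, for all $f\in\mathcal F$,
$$R_n(f)=\mathcal E(f)-n^{-1/2}\langle\xi_n,\Psi(f)\rangle+\text{a term independent of }f.\tag{7}$$

Since $\mathcal F$ is closed and $R$ is coercive, $\mathcal T_*$ is nonempty. Let $\psi_1,\dots,\psi_{m'}$, with $m'\le m$, be the distinct values of $\Psi(f_t)$ on $\mathcal T_*$. Choose $t_j\in\mathcal T_*$ with $\Psi(f_{t_j})=\psi_j$. The open convex cones
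$$K_j=\{x:\langle x,\psi_j\rangle>\langle x,\psi_i\rangle\text{ for all }i\ne j\}$$
partition $\mathbb R^N$ up to a null set. Set $q(x)=\frac12\|B_{t_j}x\|^2$ on $K_j$, and $q=0$ elsewhere.

**Lemma 3.**

- (a) *$\limsup_nn\,\mathrm E[\mathcal E(\hat f_n)]\ge\mathrm E\,q(\xi)$.*
- (b) *If $\mathcal T$ is finite, then $\liminf_n\mathrm P(n\mathcal E(\hat f_n)>x)\ge\mathrm P(q(\xi)>x)$ for all $x$.*
- (c) *If $\mathcal T$ is finite and the optimal feature maps have distinct losses, then $n\mathcal E(\hat f_n)$ converges in distribution to $q(\xi)$.*

*Proof of (b) and (c).* We use the standard expansions, as in [Vuo89, EME24]. With probability tending to one, the selected index $\hat t$ lies in $\mathcal T_*$ and $\xi_n\in\bigcup_jK_j$. For $t\in\mathcal T_*$, the normal equations and $\Sigma_n(t)\to I$ give
$$nR_n(\hat f_{n,t})=nR_n(f_t)-\tfrac12\|B_t\xi_n\|^2+o_P(1),\qquad n\mathcal E(\hat f_{n,t})=\tfrac12\|B_t\xi_n\|^2+o_P(1).$$
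If $\xi_n\in K_j$, then $R_n(f_{t_j})\le R_n(f_{\hat t})$ by (7), whereas $R_n(\hat f_n)\le R_n(\hat f_{n,t_j})$. Hence $n\mathcal E(\hat f_n)\ge q(\xi_n)-o_P(1)$. As $q$ is almost everywhere continuous, (b) follows from the portmanteau theorem.

In (c), the vectors $\Psi(f_t)$, $t\in\mathcal T_*$, are distinct. The differences between the $nR_n(f_t)$ then tend to infinity in absolute value, in probability. So, outside an event of vanishing probability, $\xi_n\in K_j$ implies $\hat t=t_j$. This proves (c).

*Proof of (a).* We may assume that the limit superior is finite. Let $c$ be any larger number. The set $\mathcal F_1=\{f\in\mathcal F:\mathcal E(f)\le1\}$ is compact. For $\epsilon>0$, define
$$G_\epsilon(x)=\max_{f\in\mathcal F_1}\Big\{\langle x,\Psi(f)\rangle-\frac{\mathcal E(f)}\epsilon\Big\}-\max_j\langle x,\psi_j\rangle.$$
This function is nonnegative and nondecreasing in $\epsilon$. Fix a compact set $C\subset\bigcup_jK_j$. Choose $\delta>0$ so that its closed $\delta$-neighborhood $C'$ also lies in this union.

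**Step 1: regularity.** Let $\ell(\epsilon)$ be the supremum of $\|\Psi(f)-\psi_j\|$ over all $j$, all $x\in C'\cap K_j$, and all maximizers $f$ in the definition of $G_\epsilon(x)$. We claim that $\ell(\epsilon)\to0$ as $\epsilon\to0$.

Every such maximizer satisfies
$$\langle x,\Psi(f)-\psi_j\rangle\ge\mathcal E(f)/\epsilon\ge0,$$
and the left side is bounded. The sets $C'\cap K_j$ and $\mathcal F_1$ are compact. At any limit point $(x,f)$ as $\epsilon\to0$, the predictor $f$ is therefore optimal and $\langle x,\Psi(f)-\psi_j\rangle\ge0$. Since $x\in K_j$, this forces $\Psi(f)=\psi_j$, which proves the claim.

If $x\in C$ and $\|x-y\|\le\delta$, then $x$ and $y$ lie in the same cone. Evaluating the maximizer for each point at the other gives
$$G_\epsilon(x)\le\ell(\epsilon)\|x\|,\qquad|G_\epsilon(x)-G_\epsilon(y)|\le\ell(\epsilon)\|x-y\|.\tag{8}$$

**Step 2: increments.** Let $\epsilon=n^{-1/2}$, let $0<\epsilon'<\epsilon$, and put $\Delta=G_\epsilon-G_{\epsilon'}\ge0$. For large $n$, the condition $\xi_n\in C'$ makes the empirical second moment matrix of $\phi$ invertible, so an empirical risk minimizer exists. On this event,
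$$\Delta(\xi_n)\le(1/\epsilon'-1/\epsilon)\,\mathcal E(\hat f_n).\tag{9}$$
Indeed, $\Delta(\xi_n)\le(1/\epsilon'-1/\epsilon)\mathcal E(f)$ for every maximizer $f$ in $G_\epsilon(\xi_n)$. By (7), either $\hat f_n$ is such a maximizer or $\mathcal E(\hat f_n)>1\ge\mathcal E(f)$.

**Step 3: passing to the Gaussian measure.** We smooth with a band-limited kernel, as in [Sto65]. Choose $r>0$ such that the characteristic function of $S$ has modulus at most $e^{-\|u\|^2/4}$ for $\|u\|\le r$. Let $\zeta$ be an independent vector with finite second moment whose characteristic function is supported in that ball. For instance, its density can be the normalized squared modulus of the Fourier transform of a smooth bump of small support.

The characteristic function of $\xi_n'=\xi_n+\epsilon\zeta$ converges pointwise to $e^{-\|u\|^2/2}$ and is dominated by $e^{-\|u\|^2/4}$. By Fourier inversion, the density of $\xi_n'$ converges uniformly to the Gaussian density, which is bounded below on $C$. Using $\Delta\ge0$, then (8), then (9) and Chebyshev's inequality, we obtain
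$$\begin{aligned}
(1-o(1))\int_C\Delta\,d\gamma&\le\mathrm E\big[\Delta(\xi_n')\mathbf 1_C(\xi_n')\big]\\
&\le\mathrm E\big[\Delta(\xi_n)\mathbf 1_{C'}(\xi_n)\big]+(\ell(\epsilon)+\ell(\epsilon'))\,\epsilon\,\mathrm E\|\zeta\|+\mathrm P(\epsilon\|\zeta\|>\delta)\sup_C\Delta\\
&\le(1/\epsilon'-1/\epsilon)\,c\,\epsilon^2+o(\epsilon).
\end{aligned}$$

**Step 4: telescoping.** Fix $\theta\in(0,1)$. Put $n_i=\lceil\theta^{-2i}\rceil$, $\epsilon_i=n_i^{-1/2}$ and $a_i=\int_CG_{\epsilon_i}\,d\gamma$. Step 3 gives
$$a_i-a_{i+1}\le\big(c(1/\theta-1)+o(1)\big)\epsilon_i.$$
By (8), $a_i\to0$. Summing from $i$ to infinity yields $a_i\le(c/\theta+o(1))\epsilon_i$.

For a lower bound, let $x\in C\cap K_j$ and $v=B_{t_j}x$, and consider $f=f_{t_j}+\epsilon\langle v,\phi_{t_j}\rangle$. Then
$$\mathcal E(f)=\epsilon^2\|v\|^2/2,\qquad\Psi(f)=\psi_j+\epsilon B_{t_j}^Tv+O(\epsilon^2).$$
Hence $G_\epsilon(x)\ge\epsilon q(x)-O(\epsilon^2)$, uniformly on $C$. The two bounds on $a_i$ give $c\ge\theta\int_Cq\,d\gamma$. Let $\theta\to1$, and let $C$ exhaust $\bigcup_jK_j$. ∎

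## D Proof of Theorem 2 and Corollary 1

By Lemma 3(a), (1) follows once we bound $\mathrm E\,q(\xi)$ from below. For finite $\mathcal T$, Lemma 3(b) and Fatou's lemma then give the same bound on the limit inferior. Put $p_j=\gamma(K_j)$, with $p_j=0$ for $m'<j\le m$.

Lemma 2 and $H(p)\le\log m$ give $\mathrm E\,q(\xi)\ge\frac12D_\lambda(\log m)$.

If $m'=1$, then $\mathrm E\,q(\xi)=\mathcal O(t_1)\ge\kappa_m\mathcal O_*$. Otherwise each $K_j$ lies in a half-space, and we apply (4) to the rows of $B_{t_j}$. The function $p-\sin(2\pi p)/(2\pi)$ is nonnegative and convex on $[0,1/2]$, so
$$\mathrm E\,q(\xi)\ \ge\ \mathcal O_*\sum_{j\le m}\Big(p_j-\frac{\sin2\pi p_j}{2\pi}\Big)\ \ge\ \kappa_m\mathcal O_*.$$

For (2), we may assume $\lambda_k>0$. Then $\|B_{t_j}\xi\|^2\ge\lambda_k\|P_j\xi\|^2$ for some orthogonal projection $P_j$ of rank $k$. If $m'\ge2$, (3) and the convexity of $\Lambda_y$ give
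$$\mathrm P\big(q(\xi)>\lambda_ky/2\big)\ \ge\ \sum_{j\le m}\Lambda_y(p_j)\ \ge\ m\Lambda_y(1/m)=\mathrm P\big(\chi^2_{k+1}Q_k(2U/m)>y\big).$$
If $m'=1$, the same conclusion holds because $\|P_1\xi\|^2$ has the law of $\chi^2_{k+1}Q_k(U)$. Lemma 3(b) now yields (2).

For Corollary 1, the limit law is that of $q(\xi)$, by Lemma 3(c). Let $\lambda_{ji}$ be the ordered eigenvalues of $\Gamma(t_j)$, and let $z_j=\mathrm E[\xi\mid\xi\in K_j]$. In the notation of Appendix B,
$$2\,\mathrm E\,q(\xi)-2\sum_jp_j\mathcal O(t_j)=\sum_jp_j\|B_{t_j}z_j\|^2-\sum_jp_j\sum_{i\le d}\lambda_{ji}(1-\rho_{ji}).$$
Both sums on the right lie in $[0,2\lambda_*H(p)]$. For the second, use (6) and $1-\rho\le\log(1/\rho)$. For the first, Jensen's inequality gives
$$e^{\|z_j\|^2}\le\mathrm E\big[e^{\langle z_j,\xi\rangle}\mid\xi\in K_j\big]\le e^{\|z_j\|^2/2}/p_j,$$
so that $\|z_j\|^2\le2\log(1/p_j)$. ∎

## E Proof of Theorem 3

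**Preliminaries.** The limit in Lemma 3(c) can be written as
$$\tfrac12\|Z_\tau\|^2,\qquad\tau=\arg\max_{t\in\mathcal T_*}W_t,\tag{10}$$
where $(W_t,Z_t)_t$ is centered Gaussian with the covariance of $(Yf_t-f_t^2/2,\ (Y-f_t)\phi_t)_t$. The index $\tau$ is unchanged if we add a common variable to the $W_t$ or multiply them by a positive constant. The mean of (10) is continuous in the covariance wherever $\tau$ is almost surely unique. To see this, represent the vector using the square root of its covariance and apply dominated convergence.

We also need convergence of expectations. All maps below are optimal and $\mathcal E(\hat f_n)\le\sum_t\mathcal E(\hat f_{n,t})$. It therefore suffices to bound the second moment of each $n\mathcal E(\hat f_{n,t})$ for large $n$.

- For centered Gaussian data, $\mathcal E(\hat f_{n,t})$ has the law of $R_*\chi^2_d/\chi^2_{n-d+1}$, with independent numerator and denominator.
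- For finitely supported data, $n\mathcal E(\hat f_{n,t})\le2\|B_t\xi_n\|^2$ when $\Sigma_n(t)\succeq I/2$. The complementary event has exponentially small probability. On it the minimal norm weights are $O(n)$, since the nonzero eigenvalues of $n\Sigma_n(t)$ are bounded below by a constant depending only on the support and on $\phi_t$.

In both cases, $\mathcal R$ is the mean of (10).

**A general construction.** Let $X=(X^0,X')\in\mathbb R\times\mathbb R^l$ satisfy $\mathrm E[XX^T]=I$, and let $Y=X^0+\nu$ with $\mathrm E[\nu\mid X]=0$. Take finitely many distinct vectors $u_t\in\mathbb R^l$ of equal norm. Take $(d-1)\times l$ matrices $C_t$ with orthonormal rows and $C_tu_t=0$. For $\eta>0$, put $c=(1+\eta^2\|u_t\|^2)^{-1}$ and
$$\phi_t(X)=\big(\sqrt c\,(X^0+\eta\langle u_t,X'\rangle),\ C_tX'\big).$$
These features are whitened. The predictors $f_t=c(X^0+\eta\langle u_t,X'\rangle)$ are distinct and have equal risks. Up to a term independent of $t$,
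$$\frac{Yf_t-f_t^2/2}{c\eta}=(Y-cX^0)\langle u_t,X'\rangle-\frac{c\eta}2\langle u_t,X'\rangle^2.$$
As $\eta\to0$, this converges in $L^2$ to $\nu\langle u_t,X'\rangle$, while $(Y-f_t)\phi_t$ converges to $\nu\,(X^0,C_tX')$.

Let $(w^0,w)$ be centered Gaussian with the covariance of $\nu X$. Suppose that $\langle u_t-u_s,w\rangle$ has positive variance for all $t\ne s$. Then the losses are distinct for small $\eta$, and as $\eta\to0$,
$$\Gamma(t)\to\operatorname{Cov}\big((w^0,C_tw)\big),\qquad\mathcal R\to\tfrac12\mathrm E\big[(w^0)^2+\|C_\tau w\|^2\big],\tag{11}$$
where $\tau=\arg\max_t\langle u_t,w\rangle$.

**Items 1 and 2.** Let $J$ be uniform on $\{1,\dots,d\}$, and let $s_0,s_1,s_2$ be uniform signs, all independent. Put $X^0=\sqrt d\,\mathbf 1\{J=d\}$ and $\nu=\sqrt{\mu_J}\,s_0$. Let $X'$ consist of the $d-1$ planar blocks $\sqrt d\,\mathbf 1\{J=i\}(s_1,s_2)$, $i<d$. Then $w^0=0$, and the blocks of $w$ are independent with laws $\mathcal N(0,\mu_iI_2)$.

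Choose integers $m_i\ge1$, with $m_i=1$ when $\mu_i=0$. Let $u_t$ range over all vectors whose $i$-th block is a vertex of a fixed regular $m_i$-gon on the unit circle. Let the $i$-th row of $C_t$ be that block rotated by a right angle, with zeros elsewhere.

In each block, $\tau$ selects the vertex nearest in angle to $w$. That angle is uniform on $[0,\pi/m_i]$ and independent of the length of the block. So (11) gives
$$\Gamma(t)\to\operatorname{diag}(0,\mu_1,\dots,\mu_{d-1}),\qquad\mathcal R\to\frac12\sum_{i<d}2\mu_i\,\mathrm E\sin^2\frac{\pi U}{m_i}=\frac12\sum_{i<d}\mu_i\kappa_{m_i}.$$
Taking $\mu=(1,0,\dots,0)$ and $m_1=m$ proves item 1.

For item 2, let $\rho$ attain $D_\mu(\log m)$, with $\rho_i=1$ when $\mu_i=0$. Take $m_i=\lfloor\rho_i^{-1/2}\rfloor$. Then $\prod_im_i\le m$ and $\rho_i\ge(m_i+1)^{-2}$. Moreover, $(j+1)^2\kappa_j\le10$ for all $j\ge1$. This is checked directly for $j\le4$, and follows from $\kappa_j\le2\pi^2/(3j^2)$ for $j\ge5$. Hence $\sum_i\mu_i\kappa_{m_i}\le10D_\mu(\log m)$.

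**Item 3.** Take $l=d$, and let $X$ and $\nu$ be independent and standard Gaussian. Let the $u_t$ be $m$ unit vectors, with the rows of $C_t$ spanning $u_t^\perp$. By (11), as $\eta\to0$,
$$\mathcal R/\mathcal O_*\to1/d+\mathrm E\sin^2\alpha,$$
where $\alpha$ is the angle from $w$ to the nearest $u_t$.

We use the usual random covering argument [Wyn67]. Fix $\alpha_0<\pi/2$ with $\sin\alpha_0>e^{-r}$. A spherical cap of angular radius $\alpha_0$ has measure $(\sin\alpha_0)^{d+o(d)}$. For independent uniform $u_t$, therefore,
$$\mathrm P(\alpha>\alpha_0)\le\exp\big(-m(\sin\alpha_0)^{d+o(d)}\big)\to0.$$
Since $\alpha_0$ was arbitrary, some deterministic choice of distinct $u_t$ has $\mathrm E\sin^2\alpha\le e^{-2r}+o(1)$. Taking $\eta$ small enough for each $d$ gives $\mathcal R/\mathcal O_*\le e^{-2r}+o(1)$. Theorem 2 gives the matching lower bound. ∎

## F Proof of Theorem 4

Condition on the inputs, and let $\xi\in\mathbb R^n$ be the vector of standardized noises. Put
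$$b_t=\mathcal E(f_t),\qquad q_t=\frac1{2n}\sum_i\big(\hat f_{n,t}(X_i)-f_t(X_i)\big)^2.$$
Then $q_t=\frac{\sigma^2}{2n}\|B_t\xi+c_t\|^2$, where now the rows of $B_t$ are an orthonormal basis of the column space of the design matrix of $\phi_t$, and $c_t$ is deterministic. The empirical and population normal equations give
$$R_n(\hat f_{n,t})=\big[R_n(f_t)+L_nb_t\big]-\big[q_t+L_nb_t\big],\qquad\mathcal E(\hat f_{n,t})\ge b_t+q_t/L_n.$$

Let $\tau$ be the first minimizer of $R_n(f_t)+L_nb_t$ in a fixed ordering of $\mathcal T$. The index $\hat t$ selected by ERM minimizes the difference of the two brackets, while $\tau$ minimizes the first bracket. So the second bracket is at least as large at $\hat t$ as at $\tau$, and
$$\mathcal E(\hat f_n)\ge b_\tau+q_\tau/L_n.$$

The differences $R_n(f_t)-R_n(f_s)$ are affine in $\xi$, so the sets $\{\tau=t\}$ are convex. Let $p$ be the law of $\tau$, and put $v=\sigma^2/(nL_n)$. Lemma 2 gives
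$$\mathrm E\big[\mathcal E(\hat f_n)\mid X_1,\dots,X_n\big]\ge\sum_tp_tb_t+\frac{vd}2e^{-2H(p)/d}.$$

The relative entropy of $p$ with respect to $(e^{-b_t/v}/M_n)_t$ is nonnegative, and each $b_t\ge0$. Hence $\sum_tp_tb_t\ge v\,(H(p)-\log M_n)_+$. Finally, $M_n\ge1$, and on $[0,\infty)$ the function
$$s\mapsto(s-\log M_n)_++\tfrac d2e^{-2s/d}$$
is minimized at $s=\log M_n$. Its value there is $\frac d2M_n^{-2/d}$. ∎

## G Proof of Proposition 1

For a subset $t$, the residual is $Y-f_t=\varepsilon+\beta\sum_{j\notin t}X^j$. The losses are distinct, so the preliminaries of Appendix E apply and give
$$\varrho(\beta)=\frac{\mathrm E\|Z_\tau\|^2}{d\,(1+(d_0-d)\beta^2)}.$$
The variables $\varepsilon X^j$, $((X^j)^2-1)/\sqrt2$ and $X^iX^j$, $i<j$, are centered and orthonormal. Let $a_j$, $b_j$ and $c_{ij}=c_{ji}$ be the corresponding independent standard Gaussians.

As $\beta\to0$, we have $W_t/\beta\to\sum_{j\in t}a_j$ and $Z_t\to(a_j)_{j\in t}$. In the limit $\tau$ selects the $d$ largest $a_j$, which gives the first formula.

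Let $T$ be the $d$-th largest of $a_2,\dots,a_{d_0}$, and let $\varphi=\Phi'$. By exchangeability,
$$\sum_{j\le d}\big(\mathrm E\,g_{(j)}^2-1\big)=d_0\,\mathrm E\big[(a_1^2-1)\mathbf 1\{a_1>T\}\big]=d_0\,\mathrm E[T\varphi(T)].$$
The density of $T$ is proportional to $(1-\Phi)^{d-1}\Phi^{d_0-d-1}\varphi$. The ratio of its values at $x>0$ and at $-x$ is $(\Phi(x)/\Phi(-x))^{d_0-2d}$. So the last expectation has the sign of $d_0-2d$. In particular, $\mathrm E\,g_{(1)}^2>1$ when $d_0\ge3$.

Now let $d=d_0-1$, and put
$$g_j=\frac{a_j+\beta b_j/\sqrt2}{\sqrt{1+\beta^2/2}}.$$
If $t$ omits coordinate $i$, then $W_t=-\beta\sqrt{1+\beta^2/2}\;g_i$ up to a common term, and $Z_t=(a_j+\beta c_{ij})_{j\ne i}$. Thus $\tau$ omits the coordinate with the smallest $g_i$.

Each $a_j+\beta c_{ij}$ has variance $1+\beta^2$. It equals $g_j/\sqrt{1+\beta^2/2}$ plus a centered variable independent of $(g_1,\dots,g_{d_0})$. Therefore
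$$\mathrm E\|Z_\tau\|^2=d(1+\beta^2)+\frac{\mathrm E\sum_{j\in\tau}(g_j^2-1)}{1+\beta^2/2}=d(1+\beta^2)-\frac{\mathrm E\,g_{(1)}^2-1}{1+\beta^2/2}.$$
Dividing by $d(1+\beta^2)$ completes the proof. ∎
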